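\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Portfolio-Consistent Rough Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Log-normal rough volatility models are fitted to stocks and to indices alike, although an index is a portfolio of stocks. We ask whether such a model can hold for all portfolios at once. For any number of assets and all values of the Hurst exponent, mean reversion and volatility of volatility, we construct a stationary, continuous, positive definite covariance process with stochastic correlations, under which the log-volatility of every constant-weight portfolio is exactly a fractional Ornstein-Uhlenbeck process. Its small-scale limit is a matrix-valued fractional Brownian motion. The covariance of this limit can be any smooth, homogeneous, nondegenerate function of the current state that satisfies one necessary algebraic identity.

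We also show that, in any stationary model in which all portfolio log-volatilities are Gaussian, they share one autocovariance function, and two of them are jointly Gaussian only if they differ by a constant. If they are fractional Ornstein-Uhlenbeck processes, then either one scalar factor drives the covariance matrix or almost every portfolio receives volatility spillovers. The Gaussian model of Dugo, Giorgio and Pigato therefore extends to all portfolios only in a degenerate case. With equal marginal parameters and a nondegenerate spectrum, it is the limit of our models as the volatility of volatility tends to zero.
\end{abstract}

\section{Introduction}

Our starting point is the model of Comte and Renault (1998) and Gatheral, Jaisson and Rosenbaum (2018), in which log-volatility is a fractional Ornstein-Uhlenbeck (fOU) process. Dugo, Giorgio and Pigato (2024a) looked for a multivariate version that agrees with the univariate evidence. They describe $N$ log-volatilities by a Gaussian multivariate fOU (mfOU) process, driven by the multivariate fractional Brownian motion (mfBm) of Amblard et al.\ (2013). Related models are studied by Bibinger, Yu and Zhang (2025) and Zarhali, Bacry and Muzy (2026).

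The series fitted by Dugo et al.\ are index volatilities, and several of their indices are portfolios of overlapping sets of stocks. Nothing singles out these particular weights. Agreement with the univariate model should therefore mean that it also holds for any other combination of the same assets. This asks for a covariance matrix $\Sigma_t$ such that $\frac12\log(w^\top\Sigma_tw)$ is a fOU process for every $w\neq0$.

A constant matrix times one scalar process is a solution, but it has constant return correlations and perfectly correlated volatilities. It is not clear that there is any other. The variances $w^\top\Sigma_tw$ satisfy a continuum of linear relations, and sums do not preserve log-normality.

\smallskip\noindent
\textbf{Contribution}: Our main result, Theorem~\ref{th:exist}, constructs nondegenerate stationary solutions in every dimension and for all parameters of the fOU process. The law of each portfolio is exact on the whole time axis. The theorem also covers log-volatilities that combine roughness with long memory. The dependence between portfolios at small scales can be prescribed, provided it is smooth, homogeneous and nondegenerate and satisfies one identity, which is necessary.

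We also derive restrictions that consistency across portfolios places on a stationary model.
\begin{itemize}
\item All portfolio log-volatilities have the same autocovariance function. In the fOU case, the Hurst exponent, mean reversion and volatility of volatility are thus universal (Theorem~\ref{th:rigid}).
\item Two log-volatilities are jointly Gaussian only if they differ by a constant (Theorem~\ref{th:rigid}). A nondegenerate mfOU process is nevertheless a limit of rescaled consistent models, exactly when its marginal parameters coincide (Proposition~\ref{pr:mfou}).
\item If a fractional small-scale limit exists, the local correlation $\rho$ of two log-volatilities and the correlation $r$ of the returns satisfy $\rho\ge2r^2-1$. When $\rho<1$, the process $r$ is as rough as volatility, with an explicit diffusion coefficient (Proposition~\ref{pr:corr}).
\item In a consistent fOU model that is not one-factor, the univariate variance forecast of almost every portfolio is suboptimal (Theorem~\ref{th:spill}).
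\end{itemize}

Closure under aggregation across assets is a classical concern; see Nijman and Sentana (1996) for GARCH models. Rough covariance processes of Wishart type are built by Cuchiero and Teichmann (2019), Abi Jaber (2022) and G\"unther and Overbeck (2026). Squares of Gaussian matrices behave well under linear maps, but their variances are of chi-square type. Exponentials of Gaussian matrices (Bauer and Vorkink 2011; Chevillard, Rhodes and Vargas 2013; Otranto 2026) do not in general have log-normal quadratic forms. Zarhali et al.\ (2025) aggregate rough volatilities in a factor model, to first order in the volatility of volatility.

The closest precedent known to us is the invariant Brownian motion on positive definite matrices (Norris, Rogers and Williams 1986; see also Cox and Luesink 2026). All its quadratic forms are geometric Brownian motions. This rests on independent increments and allows neither mean reversion nor $H\ne1/2$. We know of no earlier nontrivial example with either feature.

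Our construction uses scale as the time of a martingale, as in multiplicative chaos (Kahane 1985). It runs a diffusion on matrix-valued loops, as Malliavin (1990) does on loop groups. Two further ingredients make the laws exact: a matrix noise whose covariance looks the same to every portfolio, and a damping operator that keeps the accumulated covariance below its target.

\smallskip\noindent
\textbf{Outline}: Section~\ref{s:model} defines consistency and gives its first consequences. Section~\ref{s:exist} states the existence theorem and relates it to the mfOU process. Section~\ref{s:spill} treats spillovers, and Section~\ref{s:concl} lists what remains open. The three theorems are proved in the Appendix.

\section{The Model}\label{s:model}

Let $N\ge2$. We write $\Sym$ for the real symmetric $N\times N$ matrices, with inner product $M\cdot A=\tr(MA)$, and $\Sym_+$ for the positive definite ones. A \emph{portfolio} is a vector $w\in\R^N\setminus\{0\}$, and $A[w]=w^\top Aw$. A \emph{covariance process} is a strictly stationary process $(\Sigma_t)_{t\in\R}$ with continuous paths in $\Sym_+$. The log-volatilities of portfolio $w$ and of asset $i$ are
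\[
Y^w_t=\tfrac12\log\Sigma_t[w],\qquad Y^i_t=\tfrac12\log(\Sigma_t)_{ii},
\]
and we put $Y=(Y^1,\dots,Y^N)$.

\begin{definition}
A covariance process is \emph{(portfolio-)consistent} if $Y^w$ is a Gaussian process for every portfolio $w$. It is \emph{one-factor} if $\Sigma_t=e^{X_t}A$ for a scalar process $X$ and a deterministic matrix $A$.
\end{definition}

The definition concerns one portfolio at a time. It does not require different portfolios to have the same parameters or to be jointly Gaussian. The next theorem shows that the first property is automatic and that the second is essentially impossible.

\begin{theorem}\label{th:rigid}
Let $\Sigma$ be a covariance process.
\begin{enumerate}[label=\Roman*.]
\item If $Y^w$ is Gaussian for $13$ pairwise non-proportional portfolios in a two-dimensional subspace, these $13$ processes have the same autocovariance function. In particular, in a consistent model the law of $Y^w-\E Y^w_0$ does not depend on $w$.
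\item If $(Y^v_0,Y^{v'}_0)$ is a Gaussian vector and $Y^v_0-Y^{v'}_0$ is not constant, then $Y^w_0$ is Gaussian for at most four directions $w$ in the span of $v$ and $v'$. In particular, $\Sigma$ is not consistent.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:rigid}. By (II), no process of return correlations can complete a mfOU model to a consistent one, unless its components differ by constants.

\begin{remark}
For the spot volatilities of SPX, DJI and IXIC, Dugo et al.\ (2024a) estimate Hurst exponents $0.07$, $0.07$, $0.06$ and diffusion coefficients $0.96$, $0.94$, $0.96$, in line with (I). On the other hand, Zarhali et al.\ (2025) and Mouti (2026) find single stocks rougher than indices. If a stock and an index have Gaussian log-volatilities with different exponents, then by (I) at most ten other combinations of the two, up to scale, have Gaussian log-volatility.
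\end{remark}

\section{Existence and local structure}\label{s:exist}

\subsection{Main result}

We prescribe the common law of the portfolios by a spectral density, and their local dependence by a field of Hermitian forms. Put $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$.

\begin{assumption}\label{as:f}
The function $f$ is even and integrable, and it is continuous and positive on $\R\setminus\{0\}$. Moreover $1/f$ is integrable near $0$, and $f(\xi)\sim c_H\xi^{-1-2H}$ as $\xi\to\infty$ for some $H\in(0,1)$.
\end{assumption}

The fOU process with parameters $(\alpha,\nu,H)$ has autocovariance $\nu^2\int_\R e^{i\xi t}f(\xi)d\xi$, where
\begin{equation}\label{eq:fou}
f(\xi)=c_H\frac{|\xi|^{1-2H}}{\alpha^2+\xi^2}
\end{equation}
(Cheridito, Kawaguchi and Maejima 2003). This density satisfies Assumption~\ref{as:f} for all $\alpha>0$ and $H\in(0,1)$. The assumption also allows a pole at zero together with a small $H$, that is, long memory with rough paths.

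A \emph{Hermitian form} is a real-bilinear map $Q:\Sym\times\Sym\to\mathbb C$ with $Q(M',M)=\overline{Q(M,M')}$. It is positive (semi)definite if its matrix in a basis of $\Sym$ is. Its real part will describe correlation, and its imaginary part lead-lag asymmetry.

\begin{assumption}\label{as:Q}
The set $\D\subset\Sym_+$ is open and invariant under multiplication by positive scalars. The map $A\mapsto Q_A$ is a smooth field of positive definite Hermitian forms on $\D$, with $Q_{aA}=a^2Q_A$ for $a>0$ and
\begin{equation}\label{eq:id}
Q_A(ww^\top,ww^\top)=A[w]^2\qquad\text{for all }w\in\R^N .
\end{equation}
\end{assumption}

Finally, let $\vartheta(u,u')=c_H\int_0^\infty(e^{i\xi u}-1)(e^{-i\xi u'}-1)\xi^{-1-2H}d\xi$, so that $2\vartheta(u,u)=|u|^{2H}$. In the statements below, limits of processes are in finite-dimensional distributions.

\begin{theorem}\label{th:exist}
Let Assumptions~\ref{as:f} and~\ref{as:Q} hold and let $A_0\in\D$. There are covariance processes $\Sigma=\Sigma^\nu$, $\nu>0$, with $\E\Sigma_0=A_0$ and $\Sigma_0\in\D$ almost surely, that have the following properties.
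\begin{enumerate}[label=\Roman*.]
\item For every portfolio $w$, the process $Y^w$ is Gaussian with spectral density $\nu^2f$.
\item For each $\nu$, as $h\downarrow0$,
\[
\Big(\Sigma_0,\ \big(h^{-H}(\Sigma_{hu}-\Sigma_0)\big)_{u\in\R}\Big)\overset{d}{\to}(\Sigma_0,\,2\nu\mathbf B).
\]
Given $\Sigma_0=A$, the process $\mathbf B$ is the centered $\Sym$-valued fractional Brownian motion with
\[
\E[(M\cdot\mathbf B_u)(M'\cdot\mathbf B_{u'})]=2\Re\big(Q_A(M,M')\,\vartheta(u,u')\big).
\]
\item As $\nu\downarrow0$, the process $(\Sigma^\nu-A_0)/(2\nu)$ converges to the centered Gaussian process $\mathbf G$ with
\[
\E[(M\cdot\mathbf G_t)(M'\cdot\mathbf G_s)]=2\Re\Big(Q_{A_0}(M,M')\int_0^\infty e^{i\xi(t-s)}f(\xi)\,d\xi\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:exist}. Since $Q_A$ is positive definite, $\Sigma$ fluctuates at order $h^H$ in all $N(N+1)/2$ directions. In particular it is not one-factor.

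\begin{remark}
Let returns be $\Sigma_t^{1/2}d\beta_t$, where $\beta$ is a Brownian motion independent of $\Sigma$. The return of portfolio $w$ is then $e^{Y^w_t}d\beta^w_t$, with $\beta^w$ a Brownian motion independent of $Y^w$. With \eqref{eq:fou}, every constant-weight portfolio follows exactly the model of Gatheral et al.\ (2018) without leverage.
\end{remark}

\subsection{Relation to the mfOU process}

A mfOU process whose components share the parameters $(\alpha,\nu,H)$ has spectral matrix $\nu^2f(\xi)\varrho$ for $\xi>0$. Here $f$ is \eqref{eq:fou}, and $\varrho$ is Hermitian and positive semidefinite with unit diagonal. For $H\neq1/2$ one has $\varrho=\rho+i\cot(\pi H)\eta$, in terms of the correlation and asymmetry matrices of Dugo et al.\ (2024a,b). We call the process \emph{nondegenerate} if $\varrho$ is positive definite.

For $\rho=\Re\varrho$, define a real symmetric form by
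\[
Q^\rho_A(M,M)=(M\cdot A)^2-\sum_{i\ne j}(1-\rho_{ij})A_{ii}A_{jj}(M_{ii}M_{jj}-M_{ij}^2).
\]
Let $\D_\rho$ be the open set of those $A\in\Sym_+$ for which it is positive definite.

\begin{prop}\label{pr:mfou}
Let $\alpha>0$, $H\in(0,1)$, and let $\varrho$ be positive definite with unit diagonal. Then $\D_\rho$ contains all diagonal matrices in $\Sym_+$. For $N=2$ it consists of the matrices whose correlation $r$ satisfies $2r^2-1<\rho_{12}$. For each $A_0\in\D_\rho$ there are consistent models $\Sigma^\nu$, $\nu>0$, with mean $A_0$, such that
\begin{enumerate}[label=\Roman*.]
\item every $Y^w$ is a fOU process with parameters $(\alpha,\nu,H)$;
\item as $h\downarrow0$, $\nu^{-1}h^{-H}(Y_{hu}-Y_0)$ converges to the mfBm with parameters $(H,\varrho)$;
\item as $\nu\downarrow0$, $(Y-\E Y_0)/\nu$ converges to the centered mfOU process with parameters $(\alpha,1,H,\varrho)$.
\end{enumerate}
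Conversely, if a mfOU process is a limit of processes $a_n(Y^{(n)}-\E Y^{(n)}_0)$, with scalars $a_n$ and $Y^{(n)}$ from consistent models, then its components have equal parameters.
\end{prop}

\begin{proof}
The form $Q^\rho_A$ is homogeneous and satisfies \eqref{eq:id}. Let $M_i$ be the matrix whose only nonzero entry is $1/A_{ii}$, in position $(i,i)$. Then $Q^\rho_A(M_i,M_j)=\rho_{ij}$. For diagonal $A$ and $x_i=A_{ii}M_{ii}$,
\[
Q^\rho_A(M,M)=x^\top\rho x+\sum_{i\neq j}(1-\rho_{ij})A_{ii}A_{jj}M_{ij}^2,
\]
which is positive definite. For $N=2$, let $\mu_1,\mu_2$ be the eigenvalues of $A^{1/2}MA^{1/2}$. The form equals $(\mu_1+\mu_2)^2-2\mu_1\mu_2(1-\rho_{12})/(1-r^2)$, which gives the stated condition.

Split $\Sym$ into the span of the $M_i$ and its $Q^\rho_A$-orthogonal complement, and replace the block $\rho$ by $\varrho$. This adds a purely imaginary antisymmetric term, so the resulting field $Q$ satisfies Assumption~\ref{as:Q} on $\D_\rho$. The gradient of $\frac12\log A_{ii}$ is $\frac12M_i$. Hence (I)--(III) follow from Theorem~\ref{th:exist} and the delta method. The converse follows from Theorem~\ref{th:rigid}(I).
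\end{proof}

Thus consistency does not restrict the local lead-lag asymmetry in the interior of the admissible region of the mfBm.

\subsection{Return correlation}

The next result applies to any model with a fractional small-scale limit, whether or not it comes from our construction. Let $r_t$ be the correlation of assets $1$ and $2$ under $\Sigma_t$.

\begin{prop}\label{pr:corr}
Let $f$ satisfy Assumption~\ref{as:f}. Suppose a covariance process satisfies (I) and (II) of Theorem~\ref{th:exist} for some measurable field of positive semidefinite Hermitian forms. Then \eqref{eq:id} holds almost surely at $A=\Sigma_0$. Let $\rho$ be the correlation, given $\Sigma_0$, of the limiting increments of $Y^1$ and $Y^2$. Then
\[
\rho\ge2r_0^2-1,\qquad\text{and}\qquad h^{-H}(r_{hu}-r_0)\overset{d}{\to}\nu\sqrt{2(1-\rho)(1-r_0^2)}\;B^H_u ,
\]
where $B^H$ is a standard fractional Brownian motion independent of $\Sigma_0$.
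\end{prop}

\begin{proof}
By (I), $h^{-H}(Y^w_h-Y^w_0)$ converges to $N(0,\nu^2)$. By (II), the limit is mixed normal with variance $\nu^2Q_{\Sigma_0}(ww^\top,ww^\top)/\Sigma_0[w]^2$. Uniqueness of Laplace transforms gives \eqref{eq:id} almost surely for rational $w$, hence for all $w$.

Restrict to the first two assets and rescale them so that $A_{11}=A_{22}=1$. The quadratic form $Q_A(M,M)-(M\cdot A)^2$ vanishes on the cone $\det M=0$, so it is a multiple of $\det M$. Evaluating it at the identity matrix gives
\[
Q_A(M,M)=(M\cdot A)^2-2(1-\rho)\det M .
\]
Nonnegativity at $M=A^{-1}$ is the stated inequality. The gradient of the correlation is $M=\frac12\left(\begin{smallmatrix}-r_0&1\\1&-r_0\end{smallmatrix}\right)$, for which $Q_A(M,M)=\frac12(1-\rho)(1-r_0^2)$. The delta method completes the proof.
\end{proof}

\begin{remark}
For $0<b<N/(N-1)$, the field
\[
Q_A(M,M')=(1-b)\tr(AM)\tr(AM')+b\tr(AMAM')
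\]
satisfies Assumption~\ref{as:Q} on all of $\Sym_+$. It gives $\rho=1-b(1-r^2)$ for every pair of portfolios, with one dependence parameter in any dimension. Taking $N=2$ and $b\uparrow2$ shows that the inequality in Proposition~\ref{pr:corr} cannot be improved.
\end{remark}

\section{Spillover analysis}\label{s:spill}

Dugo et al.\ (2024a) measure spillovers by a decomposition of forecast error variances, and suggest that volatilities are better forecast jointly. We use the forecasting property itself, that is, Granger causality in mean. Let $\mathcal F_t$ and $\mathcal F^w_t$ be generated by the pasts of $\Sigma$ and $Y^w$. Portfolio $w$ \emph{receives no spillover} if
\[
\E\big[\Sigma_u[w]\,\big|\,\mathcal F_t\big]=\E\big[\Sigma_u[w]\,\big|\,\mathcal F^w_t\big]\qquad\text{for all }u>t .
\]
Otherwise, at some horizon, the joint forecast has a strictly smaller mean squared error.

In a consistent model all centered log-volatilities have the same law. We assume that this law has a canonical moving average representation,
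\begin{equation}\label{eq:ma}
2(Y^w_t-\E Y^w_0)=\int_{-\infty}^tK(t-s)\,dB^w_s,\qquad K\not\equiv0\text{ continuous on }(0,\infty).
\end{equation}
Canonical means that the increments of the Brownian motion $B^w$ up to $t$ generate $\mathcal F_t^w$. The fOU process has such a representation, with $K(t)$ proportional to $t^{H-1/2}-\alpha\int_0^te^{-\alpha(t-s)}s^{H-1/2}ds$. Indeed, the Laplace transform of this kernel is a multiple of the outer function $z^{1/2-H}/(z+\alpha)$.

\begin{theorem}\label{th:spill}
Let $\Sigma$ be a consistent covariance process that satisfies \eqref{eq:ma} and is not one-factor. Then the portfolios that receive no spillover lie in the zero set of a nonzero quartic form. In particular, they have Lebesgue measure zero.
\end{theorem}

The proof is in Appendix~\ref{a:spill}. The theorem applies to all the models of Proposition~\ref{pr:mfou}, including those with $\eta=0$. This differs from the time-reversible mfBm, where Bibinger et al.\ (2025) find that forecasting gains require different Hurst exponents.

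\section{Conclusion}\label{s:concl}

The log-normal rough volatility model can hold exactly for all portfolios of a market with stochastic correlations. Such a market has a single Hurst exponent and a non-Gaussian joint law of log-volatilities, and almost all its portfolios receive spillovers.

Several questions remain open. Our processes are weak limits and have no closed form. For fixed $\nu$ we prescribe their cross-dependence only at small scales. Each portfolio is ergodic, but we have not proved joint ergodicity. We also do not treat leverage, estimation or simulation.

\appendix

\section{Consequences of consistency}\label{a:rigid}

A positive definite quadratic form in at least two variables is irreducible over $\R$. We use this here and in Appendix~\ref{a:spill}.

\medskip\noindent
\emph{Proof of Theorem~\ref{th:rigid} (I).} Restrict $\Sigma$ to the subspace. Its entries are linear combinations of three log-normal variances, so they have all moments. Fix $t$ and put $m_{ab}(w)=\E\big[\Sigma_0[w]^a\Sigma_t[w]^b\big]$. This is a binary form of degree $2(a+b)$, and $m=m_{10}$ is irreducible. At each of the $13$ portfolios,
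\[
m_{ab}=m^{a+b}\,q_0^{\binom a2+\binom b2}\,q_t^{ab},\qquad q_t(w)=\exp\big(4\operatorname{Cov}(Y^w_0,Y^w_t)\big).
\]
An identity between binary forms of degree at most $12$ that holds in $13$ directions holds everywhere.

First, $m_{20}^3=m^3m_{30}$, so $m_{20}=mp$ for a quadratic form $p$. Then $p^6=m^2m_{40}$, so $m$ divides $p$, and $q_0=p/m$ is the same for the $13$ portfolios. Next, $q_0m_{11}^2=m\,m_{21}$, so $m_{11}=m\tilde p$. Finally $q_0^4\tilde p^{\,6}=m\,m_{32}$, so $q_t=\tilde p/m$ is constant too. \qed

\medskip\noindent
\emph{Proof of Theorem~\ref{th:rigid} (II).} If $V$ is log-normal and $s=\operatorname{Var}\log V$, then
\begin{equation}\label{eq:norm}
\|\sqrt V\|_{L^{2k}}=\sqrt{\E V}\,e^{(k-1)s/4}.
\end{equation}
Let $w=av+a'v'$ with $aa'\ne0$, and put $\sigma=\Sigma_0[av]^{1/2}$ and $\sigma'=\Sigma_0[a'v']^{1/2}$. Let $s$ be the larger of the variances of $\log\sigma^2$ and $\log\sigma'^2$, and put $n_k=e^{(k-1)s/4}$. By the triangle inequality,
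\[
\big|\Sigma_0[w]^{1/2}-\max(\sigma,\sigma')\big|\le\min(\sigma,\sigma')\le\sqrt{\sigma\sigma'} .
\]
Since $\log(\sigma/\sigma')$ is not constant, $\operatorname{Var}\log(\sigma\sigma')<s$. Thus $\|\sqrt{\sigma\sigma'}\|_{L^{2k}}=o(n_k)$. Also, the $L^{2k}$ norm of $\max(\sigma,\sigma')$ is within a factor $2^{1/(2k)}$ of the larger of the two norms. Hence $\|\Sigma_0[w]^{1/2}\|^2_{L^{2k}}/n_k^2$ converges to $\E\sigma^2$ or to $\E\sigma'^2$.

If $\Sigma_0[w]$ is log-normal, \eqref{eq:norm} forces this limit to equal $\E\Sigma_0[w]$. So $\E\Sigma_0[av+a'v']$ equals $\E\Sigma_0[av]$ or $\E\Sigma_0[a'v']$. Each of these equations has at most one solution $a/a'$ with $aa'\neq0$. \qed

\section{Construction of consistent models}\label{a:exist}

Put $\tau=2\nu$, so that log-variances must have spectral density $\tau^2f$. We build a matrix martingale $Z_x(t)$, in which $x$ runs through the frequency bands. The stochastic logarithms of the variances $Z_x(t)[w]$ will have a bracket $\Gamma(t,s)$ that is random but does not depend on $w$. We keep $\Gamma$ below the target covariance, in the order of positive semidefinite kernels. One scalar factor then supplies the missing covariance for all portfolios at once.

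Complex inner products are linear in the first argument.

\subsection{A noise that looks the same to every portfolio}

The following lemma uses localization, in the manner of G\aa rding's inequality.

\begin{lemma}\label{l:kernel}
Let $D,D'\subset\D$ be compact, with $D\subset\operatorname{int}D'$. There are a separable complex Hilbert space $\mathcal K$, real-linear maps $\Phi_A:\Sym\to\mathcal K$ of class $C^3$ in $A\in\Sym$, and real functions $\kappa_l$ with $\sum_l\|\kappa_l\|_{C^3}<\infty$, all vanishing for $A\notin D'$, with the following properties. The kernel $k(A,A')=\sum_l\kappa_l(A)\kappa_l(A')$ satisfies $k(A,A)\le1$, with equality on $D$. For $A,A'\in\D$,
\begin{align}
\langle\Phi_A(M),\Phi_A(M')\rangle&=k(A,A)\,Q_A(M,M'),\label{eq:k1}\\
\langle\Phi_A(ww^\top),\Phi_{A'}(ww^\top)\rangle&=k(A,A')\,A[w]\,A'[w].\label{eq:k2}
\end{align}
\end{lemma}

\begin{proof}
Put $Q^0_A(M,M')=Q_A(M,M')-(M\cdot A)(M'\cdot A)$ and
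\[
q_{A,A'}(M,M')=(M\cdot A)(M'\cdot A')+\tfrac12(Q^0_A+Q^0_{A'})(M,M').
\]
Then $q_{A,A}=Q_A$ and $q_{A',A}(M',M)=\overline{q_{A,A'}(M,M')}$. By \eqref{eq:id}, $q_{A,A'}(ww^\top,ww^\top)=A[w]A'[w]$. It therefore suffices to realize $k\,q$ as a Gram kernel.

Identify $\Sym$ with $\R^d$. Let $(h_l)$ be the orthonormal basis of sines and cosines of the Sobolev space of integer order $s>d+3$ on $(\R/2\pi\mathbb Z)^d$. Then $\sum_l\|h_l\|_{C^3}<\infty$, and $\sum_lh_l^2$ is a constant, which we scale to $1$. Write $h(y)=(h_l(y))_l\in\ell^2$. Multiplication by a smooth periodic function $\varphi$ is bounded on the Sobolev space. Its transposed matrix $a_\varphi$ satisfies $a_\varphi h(y)=\varphi(y)h(y)$ and $\|a_\varphi\|\le C\|\varphi\|_{C^s}$. Hence
\begin{equation}\label{eq:mult}
\varphi_1(y)\overline{\varphi_2(y')}\,\langle h(y),h(y')\rangle=\langle a_{\varphi_2}^*a_{\varphi_1}h(y),h(y')\rangle .
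\end{equation}

Fix $A_1\in D$, and write $A=A_1+\delta y$ and $A'=A_1+\delta y'$ with $|y|,|y'|<1$. Each matrix entry of $q_{A,A'}-Q_{A_1}$ is a finite sum of products of a smooth function of $A$ and a smooth function of $A'$, one of which vanishes at $A_1$. Multiply each factor by a fixed cutoff that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. The factors become periodic. In each product, one has $C^s$ norm $O(1)$ and the other $O(\delta)$. By \eqref{eq:mult}, there is an operator $\mathcal T$ on $\ell^2\otimes\mathbb C^d$ with
\[
\langle\mathcal T(h(y)\otimes M),h(y')\otimes M'\rangle=\langle h(y),h(y')\rangle\,q_{A,A'}(M,M').
\]
It lies within $O(\delta)$ of the strictly positive operator given by $Q_{A_1}$. By the symmetry of $q$, we may replace $\mathcal T$ by $(\mathcal T+\mathcal T^*)/2$, which is positive for small $\delta$. The vectors $\mathcal T^{1/2}(h(y)\otimes M)$ then have the required Gram kernel on a ball around $A_1$.

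Cover $D$ by finitely many such balls inside $D'$. Take smooth real functions $\chi_i$ supported in them, with $\sum\chi_i^2\le1$ and equality on $D$. Let $\Phi$ be the direct sum of the local maps multiplied by the $\chi_i$, and let the $\kappa$'s be the corresponding functions $\chi_ih_l$.
\end{proof}

\subsection{Frequency bands}

Put $\lambda_j=2^j$ for $j\ge0$.

\begin{lemma}\label{l:bands}
For each $\varepsilon>0$ there are numbers $\delta_j=\delta_0/(1+j)\in(0,1)$, a constant $C$, and Lipschitz functions $p_j\ge0$ on $\R$ with locally finite supports, such that
\begin{enumerate}[label=(\alph*)]
\item $p_j$ vanishes outside $(0,C\lambda_j)$, and $\|p_j\|_\infty+\lambda_j\operatorname{Lip}(p_j)\le C\lambda_j^{-H-1/2}$;
\item $\sum_jp_j^2\sim f$ at $+\infty$, and $\int_0^\infty(f-\sum_jp_j^2)\le\varepsilon$;
\item $f^0(\xi):=f(\xi)-\sum_jp_j(|\xi|)^2/(1-\delta_j)\ge f(\xi)/(C\log(2+|\xi|))$.
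\end{enumerate}
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$, let $\phi_j(\xi)=\cos(\frac\pi2(\log_2\xi-j))$ on $[2^{j-1},2^{j+1}]$ and $0$ elsewhere. Then $\sum\phi_j^2=1$ on $(0,\infty)$. Let $c_j=\inf_{\xi\ge2^{j-1}}\xi^{1+2H}f(\xi)$, which increases to $c_H$. For $j\ge j_*$ put
\[
p_j(\xi)=(1-\delta_j)\sqrt{c_j}\,\xi^{-H-1/2}\phi_j(\xi),
\]
and put $p_j=0$ for $0<j<j_*$. Let $p_0$ be Lipschitz with compact support in $(0,\infty)$, lying below $(1-\delta_0)(f\sum_{j<j_*}\phi_j^2)^{1/2}$ and close to it in $L^2$. Then (a) holds, and so does (b) if $j_*$ is large and $\delta_0$ is small. On $(0,\infty)$ we have $f^0\ge f\,(\delta_0\sum_{j<j_*}\phi_j^2+\sum_{j\ge j_*}\delta_j\phi_j^2)$, which gives (c).
\end{proof}

Fix $\varepsilon$, one portfolio $w_0$, and compact sets $D_n\subset\D$ with $A_0\in D_1$ and $D_n\subset\operatorname{int}D_{n+1}$. Apply Lemma~\ref{l:kernel} to each pair $(D_n,D_{n+1})$, with a common space $\mathcal K$. Let $b_n$ bound $\|\Phi\|_{C^3}$, $\sum_l\|\kappa_l\|_{C^3}$ and the Lipschitz constant of $A\mapsto\Phi_A(w_0w_0^\top)/A[w_0]$. Choose integers $0=j_1<j_2<\cdots$ such that, for $n\ge2$,
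\begin{equation}\label{eq:stages}
j_n\ge b_n,\qquad\lambda_{j_n}^{-2H}\le n^{-1}\operatorname{dist}(D_n,\Sym\setminus D_{n+1})^2 .
\end{equation}
At \emph{level} $j\in[j_n,j_{n+1})$, the symbols $\Phi,\kappa_l,k$ denote the $n$-th set of objects. The three norms above are then at most $C(1+j)$.

From now on, constants $C$ may depend on these choices and on an upper bound for $\tau$. They depend neither on $\tau$ itself, nor on the level, nor on the period $T$ introduced next.

\subsection{The cascade on a circle}

Let $T\ge7$ be an integer, $\mathbb T=\R/T\mathbb Z$ and $\Lambda=\frac{2\pi}T\mathbb Z$. Write $\int_\Lambda$ for $\frac{2\pi}T\sum_{\xi\in\Lambda}$. Let $\mathfrak h$ be the complex space $L^2(\Lambda)$ for this measure, and put $e_t(\xi)=e^{i\xi t}$. Let $f^0_T(\xi)$ be the average of $f^0$ over $[\xi-\pi/T,\xi+\pi/T]$. The target covariance on $\mathbb T$ is
\[
\gamma_T(t)=\tau^2\int_\Lambda e_tf_T,\qquad f_T(\xi)=f_T^0(\xi)+\sum_j\frac{p_j(|\xi|)^2}{1-\delta_j}.
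\]
The masses $\int_\Lambda f_T$ are bounded, and $f_T(\xi)\le C|\xi|^{-1-2H}$ for $|\xi|\ge1$. With the convergence of Riemann sums, this gives
\begin{equation}\label{eq:gamma}
\gamma_T(0)-\gamma_T(t)\le C|t|^{2H},\qquad\lim_{T\to\infty}\gamma_T(t)=\gamma(t):=\tau^2\int_\R e^{i\xi t}f(\xi)\,d\xi .
\end{equation}

For a real function $m(t)=\sum_{\omega\in\Lambda}\hat m_\omega e^{i\omega t}$ in the Sobolev space $W^{2,2}(\mathbb T)$, put $(\mathcal M_mg)(\xi)=\sum_\omega\hat m_\omega g(\xi+\omega)$. Then $\mathcal M_me_t=m(t)e_t$. On $\mathfrak h$, the Fourier transform turns $\mathcal M_m$ into multiplication by $m$. At level $j$, let $E_m$ be the operator with matrix
\[
E_m(\xi,\xi')=\hat m_{\xi'-\xi}\,\big(p_j(\xi)-p_j(\xi')\big)\,f^0_T(\xi')^{-1/2}.
\]
For bounded $g$,
\begin{equation}\label{eq:comm}
p_j\mathcal M_mg=\mathcal M_m(p_jg)+E_m\big((f^0_T)^{1/2}g\big).
\end{equation}

\begin{lemma}\label{l:hs}
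$\displaystyle\frac{2\pi}T\|E_m\|^2_{HS}\le C(1+j)\lambda_j\,\frac1T\int_0^T\big(\lambda_j^{-2}|m'|^2+\lambda_j^{-4}|m''|^2\big)dt$.
\end{lemma}

\begin{proof}
The left side equals $\sum_\omega|\hat m_\omega|^2\int_\Lambda|p_j(\xi-\omega)-p_j(\xi)|^2/f^0_T(\xi)$. Put $y=|\omega|/\lambda_j$. The numerator is at most $C\lambda_j^{-1-2H}(1\wedge y^2)$. It vanishes outside two intervals of length $C\lambda_j$, on which $|\xi|\le C\lambda_j(1+y)$.

By Jensen's inequality, $1/f^0_T$ is at most the cell average of $1/f^0$. By Lemma~\ref{l:bands}(c) and Assumption~\ref{as:f}, its integral over the two intervals is at most
\[
C\lambda_j^{2+2H}(1+y)^{1+2H}\big(1+j+\log(1+y)\big).
\]
This is where the integrability of $1/f$ near $0$ is used. Since $1+2H<3$, the product of the two bounds is at most $C(1+j)\lambda_j(y^2+y^4)$. Parseval's identity concludes.
\end{proof}

Given $Z\in W^{2,2}(\mathbb T;\Sym)$ and a level $j$, put $m_l=\kappa_l\circ Z$. Choose weights $\pi_l$ proportional to $\|\kappa_l\|_{C^3}$, omitting any $\kappa_l\equiv0$, with
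\[
\sum_l\pi_l=\frac{\delta_j}{2(j+1)(j+2)} .
\]
The \emph{damping operator} on $\mathfrak h$ is
\[
P=(I+R)^{-1},\qquad R=\sum_l\pi_l^{-1}E_{m_l}E_{m_l}^* .
\]
By Lemma~\ref{l:hs}, $R$ is positive and of trace class. Since $E_{m_l}E_{m_l}^*\le\pi_lR$, the spectral theorem gives
\begin{equation}\label{eq:P}
\|P\|\le1,\qquad\|PE_{m_l}\|^2\le\pi_l\|PRP\|\le\pi_l,\qquad\|I-P\|_{HS}^2\le\tr R .
\end{equation}

Let $W$ be a cylindrical Brownian motion on $\mathfrak h\otimes\mathcal K$, regarded as a real Hilbert space with inner product $(\cdot,\cdot)=\Re\langle\cdot,\cdot\rangle$. Denote its filtration by $(\mathcal G_x)$. For $x\in[0,T]$ we use level $j=\lfloor x\rfloor$, write $P_x$ for the damping operator of $Z_x$, and solve
\begin{equation}\label{eq:sde}
d\big(M\cdot Z_x(t)\big)=\big(\psi_x(t)\otimes\Phi_{Z_x(t)}(M),\,dW_x\big),\qquad\psi_x(t)=\sqrt2\,\tau P_x(p_je_t),
\end{equation}
for all $M\in\Sym$ and $t\in\mathbb T$, with $Z_0\equiv A_0$. Primes on $Z$ and $\psi$ denote derivatives in $t$. By Lemma~\ref{l:bands}(a),
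\begin{equation}\label{eq:psi}
\|\partial_t^a\psi_x(t)\|\le C\tau\lambda_j^{a-H},\qquad a=0,1,2 .
\end{equation}

\begin{lemma}\label{l:sde}
Equation \eqref{eq:sde} has a unique solution in $W^{2,2}(\mathbb T;\Sym)$. It takes values in $\D$ and is stationary in $t$. For $j=\lfloor x\rfloor$, $n\ge2$ and finitely supported $\varphi\in\mathfrak h$,
\begin{align}
\|Z_x'(t)\|^2_{L^4(\mathbb P)}&\le C\tau^2(1+j)^2\lambda_j^{2-2H},\label{eq:der}\\
\E\sup_{y\ge j}|Z_y(t)-Z_j(t)|^2&\le C\tau^2\lambda_j^{-2H},\label{eq:tail}\\
\mathbb P\big(Z_y(t)\notin D_{n+1}\text{ for some }y\big)&\le C/n,\label{eq:tight}\\
\E\|(I-P_x)\varphi\|^2&\le C\tau^2(1+j)^8\lambda_j^{1-2H}\|\varphi\|_\infty^2 .\label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
\emph{Existence.} Composition with a $C^3$ function is Lipschitz on bounded subsets of $W^{2,2}$, with a constant proportional to its $C^3$ norm. By Lemma~\ref{l:hs} and the resolvent identity, $Z\mapsto P$ is therefore Lipschitz on bounded sets, in operator norm. The Hilbert-Schmidt norm of the coefficient of \eqref{eq:sde} is the $W^{2,2}$ norm of $t\mapsto\psi(t)\otimes\Phi_{Z(t)}$. So this coefficient is Lipschitz on bounded sets, and there is a unique solution up to explosion (Da Prato and Zabczyk 2014, Chapter 7).

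Stop at the exit from a ball, differentiate \eqref{eq:sde} in $t$, and write $i=\lfloor y\rfloor$. The Burkholder and Minkowski inequalities and \eqref{eq:psi} give
\[
\|Z'_x(t)\|_{L^4}^2\le C\tau^2\int_0^x(1+i)^2\lambda_i^{-2H}\big(\lambda_i^2+\|Z_y'(t)\|_{L^4}^2\big)dy .
\]
Since $\sum_i(1+i)^2\lambda_i^{-2H}<\infty$, Gronwall's lemma yields \eqref{eq:der}. In particular $\|Z_x'(t)\|_{L^4}\le C\lambda_j$.

The integrand for $Z''$ has norm at most $C\tau(1+i)\lambda_i^{-H}(\lambda_i^2+|Z'|^2+|Z''|)$. The It\^o isometry and Gronwall's lemma give
\begin{equation}\label{eq:der2}
\frac1T\int_0^T\E|Z''_x(t)|^2dt\le C\tau^2(1+j)^2\lambda_j^{4-2H}.
\end{equation}
The integrand for $Z$ itself is bounded. These bounds do not depend on the ball, so there is no explosion.

\emph{Confinement.} A continuous martingale cannot leave a closed set outside which its bracket is constant. By induction on $n$, we get $Z_x(t)\in D_n$ for $x\le j_n$. Put $L^w_x(t)=\int_0^xdZ_y(t)[w]/Z_y(t)[w]$. By \eqref{eq:k2},
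\begin{equation}\label{eq:Gamma}
\langle L^w(t),L^w(s)\rangle_x=\Gamma_x(t,s):=\int_0^x\Re\langle\psi_y(t),\psi_y(s)\rangle\,k\big(Z_y(t),Z_y(s)\big)\,dy ,
\end{equation}
which does not depend on $w$. Moreover
\begin{equation}\label{eq:exp}
Z_x(t)[w]=A_0[w]\exp\big(L^w_x(t)-\tfrac12\Gamma_x(t,t)\big).
\end{equation}
By \eqref{eq:psi}, $\Gamma_T(t,t)-\Gamma_j(t,t)\le C\tau^2\lambda_j^{-2H}$. Doob's inequality, applied to finitely many portfolios that determine the matrix, gives \eqref{eq:tail}. Together with \eqref{eq:stages}, this gives \eqref{eq:tight}.

\emph{Stationarity.} Replacing $Z$ by $Z(\cdot+a)$ replaces $P$ by $e_{-a}Pe_a$, where $e_a$ acts by multiplication. It therefore replaces $\psi(t)$ by $e_{-a}\psi(t+a)$. So the shifted process solves \eqref{eq:sde} for an orthogonal transform of $W$, and has the same law as $Z$. The same holds for the pair $(Z,\Gamma)$.

\emph{Loss from damping.} By stationarity, $\E\|(I-P_x)(\varphi e_t)\|^2$ does not depend on $t$. Averaging over $t\in\mathbb T$ removes the off-diagonal terms, so
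\[
\E\|(I-P_x)\varphi\|^2\le\|\varphi\|_\infty^2\,\frac{2\pi}T\,\E\|I-P_x\|_{HS}^2\le\|\varphi\|_\infty^2\sum_l\pi_l^{-1}\frac{2\pi}T\,\E\|E_{m_l}\|_{HS}^2 .
\]
By Lemma~\ref{l:hs}, \eqref{eq:der} and \eqref{eq:der2}, the $l$-th term of the sum is at most $C\tau^2(1+j)^3\lambda_j^{1-2H}\pi_l^{-1}\|\kappa_l\|_{C^3}^2$. Since $\sum_l\pi_l^{-1}\|\kappa_l\|^2_{C^3}\le C(1+j)^5$, we obtain \eqref{eq:loss}.
\end{proof}

\subsection{Exact laws}

\emph{Proof of Theorem~\ref{th:exist} (I).} We first show that $\gamma_T(t-s)-\Gamma_T(t,s)$ is a positive semidefinite kernel, path by path. Take real numbers $g_a$ and times $t_a$, and put $g=\sum_ag_ae_{t_a}$. At level $j$, by \eqref{eq:Gamma}, \eqref{eq:comm} and \eqref{eq:P},
\begin{align*}
\frac{d}{dx}\sum_{a,b}g_ag_b\Gamma_x(t_a,t_b)&=2\tau^2\sum_l\|P_x\,p_j\mathcal M_{m_l}g\|^2\\
&\le\frac{2\tau^2}{1-\delta_j}\sum_l\|\mathcal M_{m_l}(p_jg)\|^2+\frac{2\tau^2}{\delta_j}\sum_l\pi_l\int_\Lambda f^0_T|g|^2\\
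&\le\tau^2\int_\Lambda\Big(\frac{p_j(|\xi|)^2}{1-\delta_j}+\frac{f^0_T(\xi)}{(j+1)(j+2)}\Big)|g(\xi)|^2 .
\end{align*}
The last step uses $\sum_lm_l^2\le1$ and the evenness of $|g|$. Summing over the levels gives at most $\tau^2\int_\Lambda f_T|g|^2=\sum g_ag_b\gamma_T(t_a-t_b)$, as claimed.

Conditionally on $W$, let $S$ be a centered Gaussian process with covariance $\gamma_T(t-s)-\Gamma_T(t,s)$. By \eqref{eq:gamma}, it has a continuous version. Define the stationary process
\[
\Sigma^{(T)}_t=e^{U_t}Z_T(t),\qquad U_t=S_t+\tfrac12\Gamma_T(t,t)-\tfrac12\gamma_T(0).
\]
By \eqref{eq:exp},
\[
\log\Sigma^{(T)}_t[w]=\log A_0[w]-\tfrac12\gamma_T(0)+L^w_T(t)+S_t .
\]
The martingale $L_x=\sum_ag_aL^w_x(t_a)$ has a bounded bracket. Conditioning on $W$ gives
\[
\E\,e^{i\sum_ag_a(L^w_T(t_a)+S_{t_a})}=e^{-\frac12\sum g_ag_b\gamma_T(t_a-t_b)}\;\E\,e^{iL_T+\frac12\langle L\rangle_T}=e^{-\frac12\sum g_ag_b\gamma_T(t_a-t_b)} .
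\]
So $\log\Sigma^{(T)}[w]$ is Gaussian with covariance $\gamma_T$, for every $w$.

The entries of $\Sigma^{(T)}$ are linear combinations of finitely many portfolio variances. By \eqref{eq:gamma}, the laws of $\Sigma^{(T)}$ are tight in $C(\R;\Sym)$. Let $\Sigma$ be a limit along a subsequence $T\to\infty$. It is stationary and positive semidefinite. For each $w$, the process $\log\Sigma[w]$ is Gaussian with mean $\log A_0[w]-\gamma(0)/2$ and covariance $\gamma$. In particular $\E\Sigma_0=A_0$.

For positive semidefinite $A$ we have $(\det A)^{-1/2}=\int A[w]^{-N/2}dw$, where $dw$ is the uniform probability on the unit sphere and both sides may be infinite. By Fernique's theorem, for every $n$,
\[
\E\sup_{|t|\le n}(\det\Sigma_t)^{-1/2}\le\int\E\sup_{|t|\le n}\Sigma_t[w]^{-N/2}\,dw<\infty .
\]
Hence the paths stay in $\Sym_+$. Finally, by \eqref{eq:tight}, $\Sigma_0$ lies in the closed set $[0,\infty)D_{n+1}$ with probability at least $1-C/n$. So $\Sigma_0\in\D$ almost surely. \qed

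\subsection{Limits}

\emph{Proof of Theorem~\ref{th:exist} (II).} In this proof, $o(\cdot)$ and $o_{\mathbb P}(\cdot)$ refer to taking first the upper limit as $T\to\infty$ and then $h\to0$. Let $t=hu$, with $u$ in a fixed finite set. Put $j=\lfloor\frac12\log_2(1/h)\rfloor$ and $A_*=Z_j(0)$. We freeze the state at level $j$ and remove the damping. With $i=\lfloor x\rfloor$, define
\[
M\cdot G(t)=\sqrt2\,\tau\int_j^T\big(p_i(e_t-1)\otimes\Phi_{A_*}(M),\,dW_x\big).
\]

\emph{Step 1: the matrix part.} We claim that
\begin{equation}\label{eq:freeze}
\E|Z_T(t)-Z_T(0)-G(t)|^2=o(h^{2H}).
\end{equation}
By \eqref{eq:der}, the levels below $j$ contribute at most $Ch^2(1+j)^2\lambda_j^{2-2H}=o(h^{2H})$. At a level $i\ge j$, the difference of the integrands is
\begin{align*}
&\psi_x(t)\otimes(\Phi_{Z_x(t)}-\Phi_{Z_x(0)})+(\psi_x(t)-\psi_x(0))\otimes(\Phi_{Z_x(0)}-\Phi_{A_*})\\
&\qquad+\sqrt2\,\tau(P_x-I)\big(p_i(e_t-1)\big)\otimes\Phi_{A_*}.
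\end{align*}
Since $\E[e^{U_t}\mid W]=1$, we have $Z_x(t)=\E[\Sigma^{(T)}_t\mid\mathcal G_x]$. Log-normality and \eqref{eq:gamma} then give $\E|Z_x(t)-Z_x(0)|^2\le Ch^{2H}$. Use this for the first term, \eqref{eq:tail} for the second and \eqref{eq:loss} for the third. With \eqref{eq:psi}, the mean square of the difference is at most
\[
C(1+i)^{10}\lambda_i^{-2H}\Big(h^{2H}+\lambda_j^{-2H}(1\wedge\lambda_ih)^2\Big).
\]
The sum over $i\ge j$ is $O(h^{3H}\log^{10}(1/h))$. This proves \eqref{eq:freeze}.

\emph{Step 2: the law of $G$.} By \eqref{eq:tight}, with probability $1-o(1)$ we have $k(A_*,A_*)=1$ at all levels $i\ge j$. On this event, given $\mathcal G_j$, the process $G$ is centered Gaussian. By \eqref{eq:k1}, the covariance of $M\cdot G(hu)$ and $M'\cdot G(hu')$ is
\[
2\tau^2\Re\Big(Q_{A_*}(M,M')\sum_{j\le i<T}\int_\Lambda p_i^2\,(e_{hu}-1)(e_{-hu'}-1)\Big).
\]
Since $\lambda_jh\to0$, Lemma~\ref{l:bands} and dominated convergence show that the sum equals $h^{2H}(\vartheta(u,u')+o(1))$.

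\emph{Step 3: the scalar factor.} Steps 1 and 2 apply also to $L^{w_0}$, with $\Phi_A(M)$ replaced by $\Phi_A(w_0w_0^\top)/A[w_0]$. This map has squared norm $k(A,A)\le1$ and Lipschitz constant at most $C(1+i)$. We obtain
\[
\E\big(L^{w_0}_T(t)-L^{w_0}_T(0)\big)^2=\tau^2|t|^{2H}+o(h^{2H}).
\]
By Assumption~\ref{as:f}, $2(\gamma_T(0)-\gamma_T(t))$ has the same expansion. The difference of the two quantities is $\E(S_t-S_0)^2$, which is therefore $o(h^{2H})$.

Next, $\E|Z_x(t)-Z_x(0)|\le C(1\wedge\lambda_ih)$ by \eqref{eq:der} and \eqref{eq:tail}. So \eqref{eq:psi} and \eqref{eq:Gamma} give
\[
\E|\Gamma_T(t,t)-\Gamma_T(0,0)|\le C\sum_{i\ge0}(1+i)^2\lambda_i^{-2H}(1\wedge\lambda_ih)=O(h^a)
\]
for every $a<\min(2H,1)$. Taking $a>H$, we conclude that $U_t-U_0=o_{\mathbb P}(h^H)$.

\emph{Step 4: conclusion.} Write $S_0=(\gamma_T(0)-\Gamma_T(0,0))^{1/2}\zeta$, with $\zeta$ standard normal and independent of $W$. Define $U_*$ like $U_0$, with $\Gamma_j(0,0)$ in place of $\Gamma_T(0,0)$, and put $\Sigma_*=e^{U_*}A_*$. Then $U_0-U_*=o_{\mathbb P}(1)$. By \eqref{eq:tail} and Steps 1 and 3,
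\[
\Sigma^{(T)}_0=\Sigma_*+o_{\mathbb P}(1),\qquad h^{-H}\big(\Sigma^{(T)}_{hu}-\Sigma^{(T)}_0\big)=h^{-H}e^{U_*}G(hu)+o_{\mathbb P}(1).
\]
Condition on $\mathcal G_j$ and $\zeta$, and apply Step 2. By homogeneity, $e^{2U_*}Q_{A_*}=Q_{\Sigma_*}$. By \eqref{eq:tight}, the laws of $\Sigma_*$ and $\Sigma^{(T)}_0$ are tight in $\D$. Hence, for bounded Lipschitz $F$,
\[
\E F\Big(\Sigma^{(T)}_0,\big(h^{-H}(\Sigma^{(T)}_{hu}-\Sigma^{(T)}_0)\big)_u\Big)=\E\bar F\big(\Sigma^{(T)}_0\big)+o(1).
\]
Here $\bar F(A)$ is the mean of $F(A,(\tau\mathbf B_u)_u)$ under the form $Q_A$, a bounded continuous function on $\D$. Let $T\to\infty$ along the subsequence that defines $\Sigma$, and then let $h\to0$. \qed

\medskip\noindent
\emph{Proof of Theorem~\ref{th:exist} (III).} Let $\tau\le1$, and now put
\[
M\cdot G(t)=\sqrt2\,\tau\int_0^T\big(p_ie_t\otimes\Phi_{A_0}(M),\,dW_x\big),\qquad i=\lfloor x\rfloor .
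\]
Since $A_0\in D_1$, we have $k(A_0,A_0)=1$ at every level. As $T\to\infty$, $G/\tau$ converges to the process $\mathbf G$ with $f$ replaced by $\sum p_i^2$. By Lemma~\ref{l:bands}, this limit can be coupled with $\mathbf G$ so that the mean square distance at each time is at most $2\varepsilon\tr Q_{A_0}$.

By \eqref{eq:tail} with $j=0$ and by \eqref{eq:loss},
\[
\E|Z_T(t)-A_0-G(t)|^2\le C\tau^4\sum_i(1+i)^{10}\lambda_i^{-2H}\le C\tau^4 .
\]
The same estimate for $L^{w_0}$ gives
\[
\limsup_{T\to\infty}\E S_t^2=\limsup_{T\to\infty}\big(\gamma_T(0)-\E L^{w_0}_T(t)^2\big)\le2\varepsilon\tau^2+C\tau^3 .
\]
Also $\E(e^{U_t}-1)^2=\E(e^{\gamma_T(0)-\Gamma_T(t,t)}-1)\le e^{\gamma_T(0)}\E S_t^2$. By the Cauchy-Schwarz inequality, uniformly in $t$,
\[
\limsup_{\tau\to0}\ \limsup_{T\to\infty}\ \tau^{-1}\,\E\big|\Sigma^{(T)}_t-A_0-G(t)\big|\le\sqrt{2\varepsilon}\,|A_0| .
\]
Parts (I) and (II) hold for every $\varepsilon$. Constructing $\Sigma^\nu$ with $\varepsilon=\varepsilon(\nu)$, where $\varepsilon(\nu)\to0$ slowly enough as $\nu\to0$, gives (III). \qed

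\section{Spillovers}\label{a:spill}

\emph{Proof of Theorem~\ref{th:spill}.} Suppose that no nonzero quartic form vanishes on all the portfolios that receive no spillover. We show that $\Sigma$ is one-factor. By linear algebra, a finite set $\mathcal W$ of these portfolios has the same property. Quartic forms, and hence quadratic forms, are determined by their values on $\mathcal W$.

For $t<u$ put $F^u_t=\E[\Sigma_u\mid\mathcal F_t]$, a positive definite matrix. For $w\in\mathcal W$, \eqref{eq:ma} gives
\[
F^u_t[w]=\E\Sigma_0[w]\,\exp\Big(\int_{-\infty}^tK(u-s)\,dB^w_s-\frac12\int_{-\infty}^tK(u-s)^2ds\Big).
\]
So $F^u$ is a continuous $(\mathcal F_t)$-martingale.

The kernel $K$ is continuous, square integrable and not identically zero, so it takes two distinct nonzero values. Hence there are $a,b>\delta>0$ such that $K_a=K(a-t)$ and $K_b=K(b-t)$ are distinct and nonzero for all $t\in[0,\delta]$. On this interval, for $w\in\mathcal W$,
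\[
dB^w_t=\frac{dF^a_t[w]}{K_aF^a_t[w]}=\frac{dF^b_t[w]}{K_bF^b_t[w]} .
\]
In particular, $B^w-B^w_0$ is a continuous local $(\mathcal F_t)$-martingale there.

Fix $v,v'\in\mathcal W$ and put $\Delta=B^v-B^{v'}$. Define the $\Sym$-valued densities $G^u_t=d\langle F^u,\Delta\rangle_t/dt$. For almost every $(t,\omega)$ and all $w\in\mathcal W$,
\begin{equation}\label{eq:br}
\frac{d\langle B^w,\Delta\rangle_t}{dt}=\frac{G^a_t[w]}{K_aF^a_t[w]}=\frac{G^b_t[w]}{K_bF^b_t[w]} .
\end{equation}
The quartic identity $K_bG^a_t[w]F^b_t[w]=K_aG^b_t[w]F^a_t[w]$ therefore holds for all $w\in\R^N$. There are two cases.

Where $F^a_t$ and $F^b_t$ are not proportional, the irreducible form $F^a_t[\cdot]$ divides $G^a_t[\cdot]$. Then \eqref{eq:br} does not depend on $w$. Taking $w=v$ and $w=v'$ and subtracting gives $d\langle\Delta\rangle_t/dt=0$.

Where they are proportional, the continuous semimartingale
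\[
J_t=\log\frac{F^a_t[v]\,F^b_t[v']}{F^a_t[v']\,F^b_t[v]}
\]
vanishes. Its bracket is $d\langle J\rangle=(K_a-K_b)^2d\langle\Delta\rangle$. By the occupation times formula, $\int\mathbf 1_{\{J=0\}}d\langle J\rangle=0$. So $d\langle\Delta\rangle$ vanishes on this set too.

Thus $B^v$ and $B^{v'}$ have the same increments on $[0,\delta]$, and by stationarity on all of $\R$. By \eqref{eq:ma}, the process $\Sigma_t[w]/\E\Sigma_0[w]$ is the same for all $w\in\mathcal W$. Call it $e^{X_t}$. Since $\mathcal W$ determines quadratic forms, $\Sigma_t=e^{X_t}\E\Sigma_0$. \qed

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abi Jaber, E. (2022). The Laplace transform of the integrated Volterra Wishart process. \emph{Mathematical Finance} 32.
\item Amblard, P.-O., J.-F. Coeurjolly, F. Lavancier and A. Philippe (2013). Basic properties of the multivariate fractional Brownian motion. \emph{S\'eminaires et Congr\`es} 28. arXiv:1007.0828.
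\item Bauer, G. H. and K. Vorkink (2011). Forecasting multivariate realized stock market volatility. \emph{Journal of Econometrics} 160.
\item Bibinger, M., J. Yu and C. Zhang (2025). Modeling and forecasting realized volatility with multivariate fractional Brownian motion. arXiv:2504.15985.
\item Cheridito, P., H. Kawaguchi and M. Maejima (2003). Fractional Ornstein-Uhlenbeck processes. \emph{Electronic Journal of Probability} 8.
\item Chevillard, L., R. Rhodes and V. Vargas (2013). Gaussian multiplicative chaos for symmetric isotropic matrices. \emph{Journal of Statistical Physics} 150.
\item Comte, F. and E. Renault (1998). Long memory in continuous-time stochastic volatility models. \emph{Mathematical Finance} 8.
\item Cox, S. and E. Luesink (2026). Stochastic processes on reductive homogeneous and symmetric spaces. arXiv:2610.42025.
\item Cuchiero, C. and J. Teichmann (2019). Markovian lifts of positive semidefinite affine Volterra-type processes. \emph{Decisions in Economics and Finance} 42.
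\item Da Prato, G. and J. Zabczyk (2014). \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed. Cambridge University Press.
\item Dugo, R., G. Giorgio and P. Pigato (2024a). Multivariate rough volatility. arXiv:2412.14353.
\item Dugo, R., G. Giorgio and P. Pigato (2024b). The multivariate fractional Ornstein-Uhlenbeck process. arXiv:2408.03051.
\item Gatheral, J., T. Jaisson and M. Rosenbaum (2018). Volatility is rough. \emph{Quantitative Finance} 18.
\item G\"unther, B. and L. Overbeck (2026). Affine Volterra covariance processes and application to commodity markets. arXiv:2609.24548.
\item Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Annales des Sciences Math\'ematiques du Qu\'ebec} 9.
\item Malliavin, P. (1990). Hypoellipticity in infinite dimensions. In \emph{Diffusion Processes and Related Problems in Analysis}, Vol. I. Birkh\"auser.
\item Mouti, S. (2026). Rough volatility across assets. arXiv:2608.16749.
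\item Nijman, T. and E. Sentana (1996). Marginalization and contemporaneous aggregation in multivariate GARCH processes. \emph{Journal of Econometrics} 71.
\item Norris, J. R., L. C. G. Rogers and D. Williams (1986). Brownian motions of ellipsoids. \emph{Transactions of the American Mathematical Society} 294.
\item Otranto, E. (2026). A matrix-variate log-normal model for covariance matrices. arXiv:2601.21532.
\item Zarhali, O., C. Aubrun, E. Bacry, J.-P. Bouchaud and J.-F. Muzy (2025). A nested factor model for equity markets: reconciling multifractal stock returns and rough index volatilities. arXiv:2505.02678.
\item Zarhali, O., E. Bacry and J.-F. Muzy (2026). From rough to multifractal multidimensional volatility: a multidimensional Log S-fBM model. arXiv:2601.10517.
\end{list}
\endgroup

\end{document}
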